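\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\eps}{\varepsilon}
\newcommand{\SSM}{\mathrm{SSM}_\eps}

\begin{document}

\title{Minimal Dishonesty with Mixed Strategies:\\ Gale-Shapley Stays Stable, Egalitarian and Fully-Randomized Mechanisms Need Not}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Bailey and Tovey showed that when individuals lie no more than they must, every pure equilibrium of a broad class of stable matching mechanisms is stable for the sincere preferences. We ask how much of this survives when strategies may be mixed, modelling minimal dishonesty by a vanishing cost $\eps$ per swap. For the Gale-Shapley algorithm we prove that every mixed or correlated equilibrium yields the sincere woman-optimal matching with probability $1-O(\eps)$. For its main alternatives we construct preferences and utilities with a mixed equilibrium that is unstable with probability arbitrarily close to one. With $n\ge4$ individuals per side, this applies to every fully-randomized mechanism, and to every stable mechanism whose output is always within a factor $\max\{1,n/8\}$ of the egalitarian optimum for the submitted lists. The factor is best possible up to a constant. For $n\geq5$, among separable stable mechanisms that are independent of irrelevant alternatives, only the two Gale-Shapley algorithms avoid such equilibria.
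\end{abstract}

\section{Introduction}\label{sec:intro}

A matching of $n$ men and $n$ women is \emph{stable} if nobody would rather be single and no man and woman would both rather be with each other. Gale and Shapley \cite{GS62} gave an algorithm that always finds one. It finds the stable matching that is best for every man and worst for every woman, and so more even-handed rules have been proposed. One may minimize the sum of the ranks of all partners (the \emph{egalitarian} rule \cite{ILG87}), take a median stable matching \cite{TS98}, or choose at random. All of these rules, Gale-Shapley included, can be manipulated \cite{Roth82}. Their output is stable for the submitted lists, but it need not be \emph{sincerely stable}, that is, stable for the true preferences.

Bailey and Tovey \cite{BT21} showed that a slight aversion to lying restores the guarantee. They call an individual \emph{minimally dishonest} if every list closer to the truth would give that individual a worse result. If the mechanism is Fully-Randomized, or is monotonic and independent of non-spouses (INS), then every minimally dishonest equilibrium is sincerely stable. The second class contains both Gale-Shapley and the egalitarian rule. This suggests that a designer can treat the two sides evenly at no cost in stability.

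Their theorems concern pure equilibria. This is a real restriction, since under the egalitarian rule a pure minimally dishonest equilibrium may not exist \cite[Proposition 5.1]{BT21}. This paper asks when the restriction can be removed. We charge each individual $\eps$ for every pair of options that he or she reports in the wrong order. For small $\eps$ the pure equilibria of this game are those of Bailey and Tovey, and mixed equilibria always exist.

We call a mechanism \emph{robust} if, for any preferences and utilities, its mixed equilibria are sincerely stable with probability tending to one as $\eps\to0$. We call it \emph{fragile} if suitable preferences and utilities give it, for every small $\eps$, a mixed equilibrium that is sincerely unstable with probability as close to one as we like. Our main results are as follows.
\begin{enumerate}
\item[(1)] For $n\ge4$, every stable mechanism whose output always has egalitarian cost within a factor $\max\{1,n/8\}$ of the optimum is fragile (Theorem \ref{thm:egal}). No other property of the mechanism is assumed. Every stable matching is within a factor $n/2+1$, so a robust mechanism has, up to a constant, the worst approximation ratio possible.
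\item[(2)] For $n\geq 2$, every Fully-Randomized mechanism is fragile (Theorem \ref{thm:random}).
\item[(3)] The Gale-Shapley algorithm is robust. Even its correlated equilibria yield the sincere woman-optimal matching with probability $1-O(\eps)$ (Theorem \ref{thm:GS}).
\item[(4)] For $n\ge5$, a stable mechanism that is independent of irrelevant alternatives and separable (it ignores isolated couples) is either one of the two Gale-Shapley algorithms or fragile (Theorem \ref{thm:char}).
\end{enumerate}
The negative results assert that a bad equilibrium exists, not that all equilibria are bad. They rule out a guarantee over all equilibria, which is the kind given in \cite{BT21}.

Finally, we consider individuals who use honesty only to break exact ties. There we obtain analogous results for correlated equilibria. We also show that the hypotheses of (4) cannot simply be replaced by monotonicity and INS.

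\subsection{Related Literature on Equilibria of Matching Games}

The closest work is \cite{BT21}. Results (1) and (2) show that its Theorems 3.1 and 4.1 do not extend to mixed strategies, and result (3) extends its Theorem 5.2(ii). Earlier, Roth \cite{Roth84} proved that pure equilibria of Gale-Shapley with honest men are sincerely stable. Gale and Sotomayor \cite{GSo85} showed that the women can obtain their optimal matching by truncating their lists, and Alcalde \cite{Alcalde96} obtained that matching by eliminating dominated strategies. Yaz{\i}c{\i} \cite{Yazici17} studies randomized stable mechanisms with pure reports. A penalty that grows with the size of a lie was used in voting by Obraztsova et al.\ \cite{OLMRR17}.

An individual facing mixed strategies is uncertain about the other reports. Truncation is then a gamble, as Roth and Rothblum \cite{RR99} and Coles and Shorrer \cite{CS14} have analyzed. When the uncertainty comes from the preferences themselves, Gale-Shapley does not remain stable. Fernandez, Rudov and Yariv \cite{FRY21} find unstable Bayesian equilibria when a single proposer's list is uncertain, and they extend their example to all quantile mechanisms. In our model the preferences are common knowledge and the only uncertainty is what the players create. Results (1)--(4) show that this kind of uncertainty separates Gale-Shapley from its alternatives. Our unstable equilibria are versions of the familiar mixed and correlated equilibria of the game of chicken \cite{Aumann74}.

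\section{Preliminaries}\label{sec:prelim}

The \emph{options} of an individual $i$ are the $n$ members of the other side and $i$ (being single). A \emph{list} for $i$ is a total order of these options, and it \emph{accepts} those ranked above $i$. When we display a list we stop at its owner, shown in bold; the remaining options follow in any order. A \emph{profile} $P$ has one list for each individual, and $[P_{-i},L]$ is $P$ with the list of $i$ replaced by $L$. The Kendall tau distance $K(L,L')$ is the number of pairs that $L$ and $L'$ order differently.

A matching $\mu$ assigns the option $\mu(i)$ to $i$. It is \emph{stable} for $P$ if every matched individual accepts his or her partner, and no man and woman \emph{block} it by ranking each other above their assigned options. Let $S(P)$ be the set of stable matchings. A \emph{stable mechanism} $r$ maps each profile $P$ to a lottery $r(P)$ on $S(P)$, and $r_\mu(P)$ is the probability of $\mu$. All mechanisms in this paper are stable.

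\medskip
\noindent\hrulefill

\centerline{\bf Strategic Stable Matching with Lying Cost $\eps>0$ ($\SSM$)}
\begin{itemize}
\item The mechanism $r$, the sincere profile $\Pi$ and the utilities $u$ are common knowledge. Each $u_i$ is strictly decreasing along $\Pi_i$.
\item The individuals simultaneously submit lists, forming a profile $P$.
\item Individual $i$ receives $\mathbb{E}_{\mu\sim r(P)}[u_i(\mu(i))]-\eps K(P_i,\Pi_i)$.
\end{itemize}
\noindent\hrulefill
\medskip

The game is finite. Thus for fixed $r$, $\Pi$ and $u$ and small $\eps$, the penalty only breaks ties among responses to a pure profile. As Bailey and Tovey observe \cite[Section 2.3]{BT21}, the pure equilibria are then their minimally dishonest equilibria.

\subsection{Equilibria of $\SSM$}

A \emph{correlated equilibrium} is a distribution on profiles such that, conditional on his or her own list, no individual gains by substituting another. A \emph{mixed equilibrium} is a correlated equilibrium in which the lists are independent.

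\begin{definition}[Robust]
A mechanism is \emph{robust} if, for all $\Pi$ and $u$, the largest probability of a sincerely unstable outcome in a mixed equilibrium of $\SSM$ tends to $0$ as $\eps\to0$.
\end{definition}

\begin{definition}[Fragile]
A mechanism is \emph{fragile} if for every $\delta>0$ there are $\Pi$ and $u$ such that, for all sufficiently small $\eps$, some mixed equilibrium of $\SSM$ has a sincerely unstable outcome with probability at least $1-\delta$.
\end{definition}

The utilities in the second definition may depend on $\delta$ but not on $\eps$.

\subsection{Properties of Stable Matchings}

We use three classical facts, all proved in \cite{RS90}. Each also holds with the sexes exchanged.
\begin{enumerate}
\item[(F1)] The man-proposing Gale-Shapley algorithm, with proposals made in any order, returns the member of $S(P)$ that is best for every man and worst for every woman.
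\item[(F2)] The same individuals are single in every member of $S(P)$.
\item[(F3)] Under the man-proposing algorithm, no man $m$ can obtain an option higher on $P_m$ by replacing $P_m$ with another list.
\end{enumerate}

\begin{lemma}\label{lem:nogain}
If $S(P)=\{\mu\}$, then for any $i$ and $L$, no member of $S([P_{-i},L])$ gives $i$ an option that $P_i$ ranks above $\mu(i)$.
\end{lemma}

\begin{proof}
Suppose one gives $i$ such an option $y$. Then $y\neq i$, and the matching remains stable if $i$ accepts only $y$. By (F2), that report obtains $y$ from the algorithm in which the side of $i$ proposes. The report $P_i$ obtains $\mu(i)$, contradicting (F3).
\end{proof}

In our examples, everyone who lies sincerely accepts exactly two partners. For such an individual, the \emph{short list} is the sincere list with the second choice and being single swapped. It accepts only the first choice and costs $\eps$. We say that the individual has \emph{stake} $\beta>1$ if the utilities of the first choice, the second choice and being single are $\beta$, $1$ and $0$. The other options then have negative utility. Individuals who sincerely accept nobody are \emph{bystanders}. Honesty is always their best response.

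\section{Egalitarian stable matching mechanisms}\label{sec:egal}

The \emph{egalitarian cost} of $\mu$ at $P$ is the sum, over all $2n$ individuals $i$, of the position of $\mu(i)$ in $P_i$. A mechanism is \emph{$\rho$-egalitarian} if at every $P$, each matching it can select costs at most $\rho$ times the minimum over $S(P)$.

\begin{theorem}\label{thm:egal}
Let $n\ge4$ and $\rho=\max\{1,n/8\}$. Every $\rho$-egalitarian mechanism is fragile. In particular, the egalitarian rule is fragile however it breaks ties.
\end{theorem}

The order of $\rho$ cannot be improved. In a stable matching, at most one member of each man--woman pair ranks the other above his or her assigned option. The cost therefore lies between $2n$ and $2n+n^2$. Hence Gale-Shapley, which is robust by Theorem \ref{thm:GS}, is $(n/2+1)$-egalitarian.

The proof uses the profile $\Pi^k$ of Table \ref{tab:market}, where $2\le k\le n/2$. We call the $a_i$ and $d_i$ \emph{outer} and the $b_i$ and $c_i$ \emph{inner}. The construction is symmetric under exchanging $a$ with $d$ and $b$ with $c$, so each statement below has a mirror image. An even-handed mechanism selects the matching $\mu_0$ of Table \ref{tab:matchings}. An outer man can force $\mu_a$ with his short list, and an outer woman can force $\mu_d$ with hers. If both try, the result is unstable.

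\begin{table}[ht]
\centering
\caption{The profile $\Pi^k$. Indices are modulo $k$, and everyone else is a bystander.}\label{tab:market}
\begin{tabular}{|l|l|}
\hline
Men & Women\\ \hline
$a_i:\ b_i,\ b_{i+1},\ \mathbf{a_i}$ & $d_i:\ c_i,\ c_{i+1},\ \mathbf{d_i}$\\
$c_i:\ d_{i-1},\ b_i,\ \text{all other women},\ d_i,\ \mathbf{c_i}$ & $b_i:\ a_{i-1},\ c_i,\ \text{all other men},\ a_i,\ \mathbf{b_i}$\\
\hline
\end{tabular}
\end{table}

\begin{table}[ht]
\centering
\caption{The stable matchings of $\Pi^k$.}\label{tab:matchings}
\begin{tabular}{|c|l|l|}
\hline
 & Pairs, for all $i$ & First choices go to\\ \hline
$\mu_a$ & $a_ib_i,\ \ c_id_{i-1}$ & the men\\
$\mu_0$ & $a_{i-1}b_i,\ \ c_id_{i-1}$ & the inner individuals\\
$\mu_d$ & $a_{i-1}b_i,\ \ c_id_i$ & the women\\
\hline
\end{tabular}
\end{table}

\begin{lemma}\label{lem:market}
Let $\Pi=\Pi^k$.
\begin{enumerate}
\item[(i)] Let $P=[\Pi_{-a_j},L]$. If $\mu\in S(P)$ and $\mu(a_j)=b_j$, then $\mu=\mu_a$. If $L$ accepts $b_{j+1}$, then $\mu_0\in S(P)$.
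\item[(ii)] $S(\Pi)=\{\mu_a,\mu_0,\mu_d\}$.
\item[(iii)] Suppose the members of a set $X$ submit short lists and all others are honest. If $X=\{a_j\}$, the only stable matching is $\mu_a$. If $X=\{a_0,d_0\}$, or if $X$ consists of all outer individuals, there is only one stable matching and it leaves every member of $X$ single.
\end{enumerate}
\end{lemma}

\begin{proof}
Woman $b_{i+1}$ ranks $a_i$ first, so in any of these profiles a stable matching pairs an honest $a_i$ with $b_i$ or $b_{i+1}$.

(i) If $\mu(a_j)=b_j$, then $a_{j-1}$ must have $b_{j-1}$, then $a_{j-2}$ must have $b_{j-2}$, and so on around the cycle. Each $b_i$ now prefers $c_i$ to her partner. So $c_i$ must have $d_{i-1}$, and $\mu=\mu_a$. For the second claim, every mutually acceptable pair in $P$ contains an inner individual, and these have their first choices in $\mu_0$.

(ii) The matching $\mu_0$ is stable by (i), and $\mu_a$ and $\mu_d$ are stable because one side has its first choices. If some outer individual has a first choice in a stable matching, it is $\mu_a$ or $\mu_d$ by (i). Otherwise all have their second choices and it is $\mu_0$.

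(iii) If $X=\{a_j\}$, then $\mu_a$ is still stable. By (F2) every stable matching pairs $a_j$ with $b_j$, and (i) applies. If $a_{i-1},d_{i-1}\in X$, then $b_i$ and $c_i$ are refused by their first choices and rank each other second, so they must be paired. This settles the case in which $X$ contains all outer individuals. If $X=\{a_0,d_0\}$, then $b_1$ is paired with $c_1$. Hence $a_1$ has $b_2$, and so on until $a_{k-1}$ has $b_0$, which leaves $a_0$ single. The same holds for the $d_i$.
\end{proof}

\begin{definition}
A mechanism \emph{compromises} at $\Pi^k$ if, for every outer $x$ and every list $L$ that accepts the second choice of $x$, the lottery $r([\Pi^k_{-x},L])$ never gives $x$ his or her first choice.
\end{definition}

\begin{lemma}\label{lem:compromise}
A mechanism that compromises at some $\Pi^k$ is fragile.
\end{lemma}

\begin{proof}
Fix $\delta\in(0,1)$. Give every outer individual the stake $\beta=4/\delta$, and give the others any utilities. Let $\eps\le1$ and $q=(1+\eps)/\beta\le\delta/2$. Let $a_0$ and $d_0$ independently be honest with probability $q$ and submit their short lists otherwise. Everyone else is honest. With probability $(1-q)^2\ge1-\delta$ both short lists are submitted. Then $a_0$ is single by Lemma \ref{lem:market}(iii), and he sincerely blocks with $b_1$.

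It remains to verify that this is an equilibrium. Four profiles occur. At the honest one, $r$ selects $\mu_0$, by Lemma \ref{lem:market}(ii) and because it compromises. Each of the other three has a unique stable matching, so by Lemma \ref{lem:nogain} no honest individual can gain there. The inner individuals have their first choices in $\mu_0$, so they cannot gain at all.

Consider $a_0$. Honesty always gives him $b_1$ and pays $1$. His short list pays $q\beta-\eps=1$. When $d_0$ submits her short list, no list gives him $b_0$. Since $r$ compromises, a list that accepts $b_1$ therefore never gives him $b_0$, and it pays at most $1$. A list that does not accept $b_1$ pays at most $q\beta-\eps=1$.

Now consider $a_j$ with $j\ne0$. A list that accepts $b_{j+1}$ gains nothing at any of the four profiles. A list that does not accept $b_{j+1}$ gains at most $\beta-1$ at the honest profile. It loses at least $1$ when $d_0$ alone submits her short list, since he then obtains neither $b_j$ nor $b_{j+1}$. His net gain is at most
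\[
q^2(\beta-1)-q(1-q)-\eps=q\eps-\eps<0 .
\]
The outer women are symmetric.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:egal}]
Let $k=\lfloor n/2\rfloor$ and suppose that $r$ does not compromise at $\Pi^k$. By symmetry, some $a_j$ can obtain $b_j$ with a list $L$ that accepts $b_{j+1}$. By Lemma \ref{lem:market}(i), $r$ can select $\mu_a$ at $[\Pi^k_{-a_j},L]$, where $\mu_0$ is also stable.

In $\mu_a$ each $b_i$ has her $n$th choice and each $d_i$ her second. The cost is thus at least $2n+k(n-1)+k=(k+2)n$. In $\mu_0$ the partner of $a_j$ is in position at most $n$, the other $2k-1$ outer individuals have their second choices, and everyone else has a first choice. The cost is thus at most $3n+2k-2$. The ratio of the two costs is at least
\begin{equation}\label{eq:ratio}
\frac{(k+2)n}{3n+2k-2}>\max\Big\{1,\frac n8\Big\}.
\end{equation}
Indeed, the numerator exceeds the denominator by $(k-1)(n-2)>0$, the numerator exceeds $n^2/2$, and the denominator is less than $4n$. So a $\rho$-egalitarian mechanism compromises, and Lemma \ref{lem:compromise} applies.
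\end{proof}

The smallest of these markets will be used again in Section \ref{sec:IIA}. Call two profiles \emph{equivalent} if they have the same stable matchings and every individual ranks those matchings in the same way in both.

\begin{corollary}\label{cor:median}
A mechanism that selects $\mu_0$ with probability one at every profile equivalent to $\Pi^2$ is fragile. In particular, for $n\ge4$, so is any mechanism that selects the median whenever there are exactly three stable matchings.
\end{corollary}

\begin{proof}
When $k=2$, only $b_j$ and $b_{j+1}$ accept $a_j$. Let $L$ accept $b_{j+1}$. If $L$ ranks $b_{j+1}$ above $b_j$, then every stable matching pairs $a_j$ with $b_{j+1}$. Otherwise $[\Pi^2_{-a_j},L]$ is equivalent to $\Pi^2$. Hence the mechanism compromises.
\end{proof}

\section{Fully-Randomized mechanisms}\label{sec:random}

Following \cite{BT21}, a mechanism is \emph{Fully-Randomized} if it assigns $j$ to $i$ with probability one only when every stable matching does so.

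\begin{theorem}\label{thm:random}
For $n\ge2$, every Fully-Randomized mechanism is fragile.
\end{theorem}

A \emph{square} consists of four individuals $x_0,x_1,x_2,x_3$ of alternating sex, with indices modulo $4$ and sincere lists $(x_i:\ x_{i+1},\ x_{i-1},\ \mathbf{x_i})$. If everyone else is a bystander, there are two stable matchings, one preferred by the two men and one by the two women. Call a list for $x_i$ \emph{open} if it ranks $x_{i+1}$ above $x_{i-1}$ and accepts both. If all four submit open lists, the profile is equivalent to the sincere one. Theorem \ref{thm:random} therefore follows from the next lemma.

\begin{lemma}\label{lem:square}
Fix a square, with all other individuals honest bystanders. Suppose that $r$ gives both stable matchings positive probability whenever all four members submit open lists. Then $r$ is fragile.
\end{lemma}

The probabilities may depend in any way on where the open lists place the bystanders, so we find the equilibrium by a fixed point argument.

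\begin{proof}
Let $\lambda>0$ be the least of the probabilities in the hypothesis. Fix $\delta\in(0,1/4]$ and give each $x_i$ a stake $\beta$ so large that
\begin{equation}\label{eq:beta}
2(2/\lambda)^{4/3}(\beta-1)^{-1/3}\le\delta .
\end{equation}
Let $\eps\binom{n+1}{2}\le1/4$, so that no list costs more than $1/4$. We seek an equilibrium in which $x_i$ draws an open list from a distribution $\xi_i$ with probability $q_i\le\delta$, and submits the short list otherwise. With probability at least $1-4\delta$ all four lists are then short and nobody is matched, which is sincerely unstable.

We first compute the payoffs of $x_i$ against such strategies. If anyone submits a short list, the graph of mutually acceptable pairs has no cycle, and so by (F2) the stable matching is unique. Let $F_i$ be the event that the short list of $x_i$ would obtain $x_{i+1}$. It depends only on which of the other three lists are open. It requires the list of $x_{i+1}$ to be open, and it holds if all three are. Its probability $f_i$ is thus a polynomial in $q$ with $f_i\le\delta$. The short list pays
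\begin{equation}\label{eq:short}
\beta f_i-\eps .
\end{equation}

A stable matching that pairs $x_i$ with $x_{i+1}$ remains stable when $x_i$ switches to the short list or to any open list. Hence no list obtains $x_{i+1}$ outside $F_i$. Also, an open list obtains $x_{i+1}$ on $F_i$, except possibly when all four lists are open. When it does not obtain $x_{i+1}$ it obtains $x_{i-1}$, who accepts $x_i$ and prefers $x_i$ to $x_{i-2}$. So an open list $L$ pays
\begin{equation}\label{eq:open}
\beta f_i+(1-f_i)-(\beta-1)\,\ell_i(L)\prod_{j\ne i}q_j-\eps K(L,\Pi_{x_i}),
\end{equation}
where $\ell_i(L)\in[\lambda,1]$ is the probability that $L$ obtains $x_{i-1}$ against open lists drawn from the $\xi_j$.

No other list does better. One that does not accept $x_{i-1}$ pays at most \eqref{eq:short}. One that accepts $x_{i-1}$ but is not open always obtains $x_{i-1}$. It pays less than $1$, while the sincere list is open and pays at least $1$.

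Let $\bar\ell_i$ and $\bar K_i$ be the averages of $\ell_i(L)$ and $K(L,\Pi_{x_i})$ under $\xi_i$. Define
\[
z_i=\frac{1-f_i+\eps-\eps\bar K_i}{(\beta-1)\bar\ell_i},
\qquad
q_i'=\frac{(z_0z_1z_2z_3)^{1/3}}{z_i}.
\]
Then $\prod_{j\neq i}q_j'=z_i$. The numerator of $z_i$ lies in $[1/2,2]$, so
\[
\frac1{2(\beta-1)}\le z_i\le\frac2{\lambda(\beta-1)},
\]
and $q_i'\le\delta$ by \eqref{eq:beta}. Map each pair $(q,\xi)$ with $q\in[0,\delta]^4$ to the set of pairs $(q',\xi')$ in which every $\xi_i'$ is supported on open lists that maximize \eqref{eq:open}. This correspondence on a compact convex set has a closed graph and nonempty convex values. By Kakutani's theorem it has a fixed point.

At the fixed point $\prod_{j\ne i}q_j=z_i$, so the average of \eqref{eq:open} under $\xi_i$ equals \eqref{eq:short}. That average is also the maximum of \eqref{eq:open}. Hence every list that $x_i$ uses is a best response.
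\end{proof}

\section{The Gale-Shapley algorithm}\label{sec:GS}

In both constructions a man and a woman gamble against each other. Under Gale-Shapley only the women have a reason to lie. They might still sustain one another's gambles, each rejecting a good partner because the lies of others sometimes bring her a better one. We show that any positive lying cost rules this out. In this section $r$ is the man-proposing algorithm and $\mu_W$ is the sincere woman-optimal matching.

\begin{theorem}\label{thm:GS}
Let $\gamma>0$ be the least difference between two values of any $u_i$. For every $\eps>0$, every correlated equilibrium of $\SSM$ under the man-proposing algorithm yields $\mu_W$ with probability at least $1-n(n-1)\eps/\gamma$. In particular, both Gale-Shapley algorithms are robust.
\end{theorem}

Let $\Sigma$ be the support of the equilibrium. A more honest list costs less, so it must sometimes do worse:
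\begin{enumerate}
\item[$(*)$] If $i$ submits $L$ in some profile of $\Sigma$ and $K(L',\Pi_i)<K(L,\Pi_i)$, then there is $P\in\Sigma$ with $P_i=L$ such that $i$ sincerely strictly prefers $r(P)$ to $r([P_{-i},L'])$.
\end{enumerate}
The next two lemmas use nothing about $\Sigma$ except $(*)$. By $(*)$ and (F3), all men are honest throughout $\Sigma$. Call a woman $w$ a \emph{liar} if $P_w\ne\Pi_w$ for some $P\in\Sigma$. For a liar $w$, let $T_w$ be the longest initial segment of $\Pi_w$ that is also an initial segment of $P_w$ for every $P\in\Sigma$.

We first show that each liar is sometimes matched within $T_w$. The device of moving an option up to its sincere place is adapted from the pure case in \cite{BT21}.

\begin{lemma}\label{lem:sometimes}
If $w$ is a liar, then $w\notin T_w$, and $r(P)(w)\in T_w$ for some $P\in\Sigma$.
\end{lemma}

\begin{proof}
Let $x$ be the option that follows $T_w$ in $\Pi_w$. By maximality of $T_w$, she submits some list $L$ in which $x$ does not immediately follow $T_w$. Form $L'$ by moving $x$ up to that position. She sincerely prefers $x$ to every option it passes, so $L'$ is more honest. Take $P$ from $(*)$ and let $P'=[P_{-w},L']$.

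If $w\in T_w$, then $L$ and $L'$ accept the same men in the same order, which gives the contradiction $r(P)=r(P')$. So $w\notin T_w$.

Suppose that $r(P')(w)$ lies below $x$ on $L'$. Then $x$ is a man whom $L'$ accepts, and he never proposes to $w$ when the algorithm runs on $P'$. The lists $L$ and $L'$ order all other options identically. The same run is therefore valid for $P$, and again $r(P)=r(P')$. So $r(P')(w)\in T_w\cup\{x\}$, and the sincerely better option $r(P)(w)$ lies in $T_w$.
\end{proof}

Different liars may succeed at different profiles of $\Sigma$. We now construct one profile at which they all succeed together.

\begin{lemma}\label{lem:together}
If $w$ is a liar, then $\mu_W(w)\in T_w$.
\end{lemma}

\begin{proof}
Let $Q$ be a profile in which each liar $w$ accepts exactly $T_w$, in its sincere order, and everyone else is honest. Fix $\nu\in S(Q)$.

We claim that for every $P\in\Sigma$, each man weakly prefers $r(P)$ to $\nu$. As in the optimality proof of \cite{GS62}, suppose that in the run on $P$ some man $m$ is rejected by $w=\nu(m)$, and take the first such rejection. The list $Q_w$ accepts $m$, and $P_w$ agrees with it down to $m$. So $w$ rejects $m$ for a man $m'$ whom both lists rank higher. This man has proposed to $w\ne\nu(m')$ without having been rejected by $\nu(m')$, so he prefers $w$ to $\nu(m')$. Then $m'$ and $w$ block $\nu$ at $Q$. This proves the claim.

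Now let $w$ be a liar. By Lemma \ref{lem:sometimes} some $P\in\Sigma$ pairs her with a man $y\in T_w$. By the claim, $y$ weakly prefers $w$ to $\nu(y)$. If $w$ were single in $\nu$, she and $y$ would block it. Hence $\nu(w)\in T_w$ for every liar.

Thus every list of $Q$ agrees with the sincere list down to the option assigned by $\nu$, and so $\nu\in S(\Pi)$. Each liar $w$ weakly prefers $\mu_W(w)$ to $\nu(w)$, which gives $\mu_W(w)\in T_w$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:GS}]
Let $P\in\Sigma$. By Lemma \ref{lem:together}, every list of $P$ agrees with the sincere list down to the option assigned by $\mu_W$, so $\mu_W\in S(P)$. A woman who is single in $\mu_W$ is single in $r(P)$ by (F2). By (F1), any other woman $w$ receives $\mu_W(w)$ or an option below it on $P_w$. Such an option is also below it on $\Pi_w$.

Let $L^*$ be $\Pi_w$ with being single moved up to just after $\mu_W(w)$, so that $K(L^*,\Pi_w)\le n-1$. The matching $\mu_W$ is stable for $[P_{-w},L^*]$. At that profile $w$ is matched by (F2), and she does no better than $\mu_W(w)$ by (F1). So $L^*$ obtains $\mu_W(w)$ against every $P\in\Sigma$. Since switching to $L^*$ is not profitable,
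\begin{equation}\label{eq:final}
\gamma\cdot\Pr[\,r(P)(w)\ne\mu_W(w)\,]\le(n-1)\eps .
\end{equation}
Summing over the women completes the proof.
\end{proof}

\section{Separable IIA mechanisms}\label{sec:IIA}

We next show that Gale-Shapley is the only robust choice within a natural class. The first condition is the usual probabilistic form of independence of irrelevant alternatives, also called regularity \cite{BM60}.

\begin{definition}[IIA]
A mechanism is \emph{IIA} if $r_\mu(P')\ge r_\mu(P)$ for all $\mu\in S(P')$, whenever $S(P')\subseteq S(P)$ and every individual ranks the members of $S(P')$ in the same way in $P$ and $P'$.
\end{definition}

\begin{definition}[Separable]
Suppose that $m$ and $w$ accept only each other in $P$, and that $P'$ is obtained by making both accept nobody. A mechanism is \emph{separable} if $r(P')$ is then always the lottery $r(P)$ with $m$ and $w$ made single.
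\end{definition}

An IIA mechanism gives the same lottery at equivalent profiles. Both conditions hold for the two Gale-Shapley algorithms and for the uniform lottery on stable matchings. They hold for the rule that maximizes a sum of fixed pair weights and breaks ties uniformly. They are also preserved by mixing mechanisms with fixed probabilities.

\begin{theorem}\label{thm:char}
Let $n\ge5$. A separable IIA mechanism is robust if it is the man-proposing or the woman-proposing Gale-Shapley algorithm, and is fragile otherwise.
\end{theorem}

The proof resembles that of Arrow's theorem: a side that decides one small conflict must decide all of them. Fix a separable IIA mechanism $r$.

A \emph{contest} is an ordered pair $(\mu,\nu)$ of matchings that differ on a single alternating cycle. Let $P(\mu,\nu)$ be a profile in which everyone accepts exactly his or her partners in $\mu$ and $\nu$, the men on the cycle prefer $\mu$, and the women on it prefer $\nu$. Both matchings are stable there, and by (F2) there are no others. The \emph{men win} the contest if $r$ selects $\mu$ there with probability one. The \emph{women win} if it selects $\nu$ with probability one.

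A profile $P$ \emph{contains} the contest if $\mu,\nu\in S(P)$, and in $P$ the men on the cycle prefer $\mu$ and the women prefer $\nu$. In that case IIA gives
\begin{equation}\label{eq:contest}
r_\mu(P)\le r_\mu(P(\mu,\nu)),\qquad r_\nu(P)\le r_\nu(P(\mu,\nu)).
\end{equation}
If the cycle has four members, they form a square. By separability, the result of such a contest depends only on the square and not on the couples outside it.

\begin{lemma}\label{lem:squares}
If $r$ is not fragile, then every square has a winner, and disjoint squares have the same winner.
\end{lemma}

\begin{proof}
If neither side wins some square, then by IIA the hypothesis of Lemma \ref{lem:square} holds, and $r$ is fragile.

Suppose that the women win one square and the men win a disjoint one. Label their members as in $\Pi^2$, so that $(\mu_a,\mu_0)$ is a contest on the first square and $(\mu_0,\mu_d)$ is a contest on the second. Every profile equivalent to $\Pi^2$ contains both contests. By \eqref{eq:contest}, $r$ selects neither $\mu_a$ nor $\mu_d$ there. So $r$ is fragile by Corollary \ref{cor:median}.
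\end{proof}

\begin{lemma}\label{lem:contests}
If the men win every square, then they win every contest.
\end{lemma}

\begin{proof}
We use induction on the number $t$ of men on the cycle. Let $t\ge3$, with $\mu(m_i)=w_i$ and $\nu(m_i)=w_{i+1}$ for $i=1,\dots,t$, where $w_{t+1}=w_1$. Obtain $P$ from $P(\mu,\nu)$ by changing two lists to
\[
m_2:\ w_2,\ w_1,\ w_3,\ \mathbf{m_2}
\qquad\text{and}\qquad
w_1:\ m_t,\ m_2,\ m_1,\ \mathbf{w_1}.
\]
Let $\kappa$ pair $m_1$ with $w_2$ and $m_2$ with $w_1$, and agree with $\mu$ elsewhere.

The matchings $\mu$ and $\nu$ are stable for $P$, since each gives one side its first choices. In $\kappa$ only $m_1$ and $m_2$ would like to move, to $w_1$ and $w_2$ respectively, and both women prefer their partners. So $\kappa$ is stable. By (F2) every stable matching covers the cycle. It is $\kappa$ if it uses the new pair $m_2w_1$, and is $\mu$ or $\nu$ otherwise.

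The profile $P$ contains the contest $(\mu,\kappa)$, which has two men, and the contest $(\kappa,\nu)$, which has $t-1$. The men win both, so $r_\kappa(P)=r_\nu(P)=0$ by \eqref{eq:contest}. Hence $r_\mu(P)=1$. Since $P$ also contains $(\mu,\nu)$, \eqref{eq:contest} shows that the men win it.
\end{proof}

The last ingredient is a standard fact about rotations, due to Irving and Leather \cite{IL86}. We include a proof that covers incomplete lists.

\begin{lemma}\label{lem:rotation}
If $\nu\in S(P)$ is not the man-optimal matching $\mu_M$ of $P$, then $P$ contains a contest $(\mu,\nu)$.
\end{lemma}

\begin{proof}
Let $W'$ be the set of women $w$ with $\nu(w)\ne\mu_M(w)$. By (F2) they are matched in both. For $w\in W'$, let $s(w)$ be her favorite among the men who prefer her to their options in $\nu$. The man $\mu_M(w)$ is one of these. So $s(w)$ exists and she likes him at least as much as $\mu_M(w)$. Since $\nu$ is stable, she prefers $\nu(w)$ to $s(w)$.

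If $s(w)$ had the same option in $\nu$ and $\mu_M$, then he and $w$ would block $\mu_M$. Hence $w\mapsto\nu(s(w))$ maps $W'$ into itself, and it has no fixed point. Take a cycle of this map, and form $\mu$ from $\nu$ by giving $s(w)$ to each $w$ on the cycle. The men involved are better off. The women are worse off but accept their partners.

Suppose a man $m$ prefers a woman $w$ to $\mu(m)$. Then he also prefers her to $\nu(m)$. If she is off the cycle, she prefers $\mu(w)=\nu(w)$ to him because $\nu$ is stable. If she is on it, she prefers $\mu(w)=s(w)$ to him by the definition of $s$. So $\mu$ is stable.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:char}]
The first statement is Theorem \ref{thm:GS}. Suppose that $r$ is not fragile. Since $n\ge5$, two squares that together involve at most three men and three women are both disjoint from some third square. By Lemma \ref{lem:squares} they have the same winner. Any two squares are joined by a sequence of such steps, so one side wins all squares.

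By symmetry, suppose that it is the men. They win every contest by Lemma \ref{lem:contests}. By Lemma \ref{lem:rotation} and \eqref{eq:contest}, $r$ gives probability zero to every stable matching other than the man-optimal one.
\end{proof}

\section{Extensions}\label{sec:ext}

We first replace the lying cost by an exact tie-breaking rule. We then return to the monotonic INS mechanisms of \cite{BT21}.

\subsection{Lexicographic honesty}

Call a distribution on profiles a \emph{lexicographic equilibrium} if, conditional on an individual's own list, no list gives higher expected utility and every more honest list gives strictly lower expected utility. The lists may be correlated, and there is no parameter $\eps$. The pure lexicographic equilibria are again the minimally dishonest equilibria.

The lower bounds below use correlation, and we do not claim them for independent strategies. In return they cover approximation in expectation, and in case (ii) they leave about half of the market single.

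\begin{theorem}\label{thm:lex}
Let $\delta\in(0,1)$.
\begin{enumerate}
\item[(i)] Under the man-proposing algorithm, every lexicographic equilibrium yields $\mu_W$ with probability one.
\item[(ii)] Let $n\ge4$. Suppose that $r$ is Fully-Randomized, or that its expected egalitarian cost is always at most $\max\{1,n/8\}$ times the optimum. Then for some $\Pi$ and $u$ there is a lexicographic equilibrium that, with probability $1-\delta$, leaves single $2\lfloor n/2\rfloor$ individuals who are matched in every sincerely stable matching.
\item[(iii)] Let $n\ge5$. Suppose that $r$ is separable and IIA and is not one of the Gale-Shapley algorithms. Then for some $\Pi$ and $u$ there is a lexicographic equilibrium that is sincerely unstable with probability $1-\delta$.
\end{enumerate}
\end{theorem}

\begin{proof}
For (i), property $(*)$ holds by definition, and the proof of Theorem \ref{thm:GS} gives \eqref{eq:final} with right side $0$.

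Say that $r$ \emph{weakly compromises} at $\Pi^k$ if no outer individual, facing honest reports, obtains the first choice with probability one from a list that accepts the second choice. There are finitely many lists, so these probabilities are then at most $1-\eta$ for some $\eta>0$.

Suppose that $r$ weakly compromises at $\Pi^k$. With probability $1-\delta$ let all outer individuals submit short lists. Otherwise let one of them, chosen uniformly, do so. Everyone else is honest. By Lemma \ref{lem:market}(iii), all $2k$ outer individuals are single in the first case, and each of these profiles has a unique stable matching. By Lemma \ref{lem:nogain}, nobody who is told to be honest can gain.

An individual told to submit the short list is the only one so told with some conditional probability $p>0$. In the other case, no list obtains the first choice, by Lemma \ref{lem:nogain}. Give each outer individual a stake $\beta>1/(p\eta)$. The short list has expected utility $p\beta$, and no list that refuses the second choice has more. A list that accepts the second choice has expected utility at most $p(1-\eta)\beta+1<p\beta$. This includes the sincere list, which is the only list more honest than the short one. So the distribution is a lexicographic equilibrium.

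For (ii), take $k=\lfloor n/2\rfloor$. By Lemma \ref{lem:market}(i), $\mu_0$ remains stable after any deviation that accepts the second choice, and the deviator obtains the first choice only in $\mu_a$ or $\mu_d$. A Fully-Randomized mechanism cannot select that matching with probability one. By \eqref{eq:ratio}, neither can a mechanism with the stated expected cost. So $r$ weakly compromises.

For (iii), the proof of Theorem \ref{thm:char} shows that the conclusion of Lemma \ref{lem:squares} forces $r$ to be a Gale-Shapley algorithm. So either some square has no winner, or two disjoint squares have different winners. In the first case pair that square with any disjoint one. In both cases the two squares can be ordered so that the men do not win the first and the women do not win the second. Label them as in the proof of Lemma \ref{lem:squares}. By \eqref{eq:contest}, both $\mu_a$ and $\mu_d$ have probability less than one at every profile equivalent to $\Pi^2$. As in the proof of Corollary \ref{cor:median}, $r$ weakly compromises at $\Pi^2$.
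\end{proof}

\subsection{Monotonic INS mechanisms}

Suppose that $i$ moves an option $j$ up one place, past an option $j'$. A mechanism is \emph{monotonic} if this never lowers the probability that $i$ receives $j$. It is \emph{INS} if, whenever $i$ had probability zero of receiving $j'$, no option other than $j$ becomes more likely for $i$. The Gale-Shapley algorithms have both properties \cite{BT21}. These conditions restrict only an individual's effect on his or her own partner, and so they cannot replace the hypotheses of Theorem \ref{thm:char}.

\begin{proposition}
For $n\ge3$ there is a robust monotonic INS mechanism that is not one of the Gale-Shapley algorithms.
\end{proposition}

\begin{proof}
Fix a woman $z$. Let the women propose if $z$ accepts nobody, and let the men propose otherwise. On profiles with a square that avoids $z$, this mechanism differs from each of the two algorithms.

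A swap changes the proposing side only if $z$ exchanges being single with a man $j$ in her top two places. If being single moves up, she becomes single with certainty. If $j$ moves up, she was single and now is single or has $j$. Monotonicity and INS hold in both cases.

If $z$ is a bystander, she is honest in every equilibrium, which is then an equilibrium of the woman-proposing game. Otherwise honesty strictly dominates every list of hers that accepts nobody, and such a list pays the same under either algorithm. Every equilibrium is then an equilibrium of the man-proposing game. Robustness follows from Theorem \ref{thm:GS}.
\end{proof}

We have not classified all robust monotonic INS mechanisms. By Theorem \ref{thm:egal}, each of them has egalitarian approximation ratio $\Theta(n)$.

\end{document}
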